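# A short convergence proof for the feasible SQP-GS algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible SQP-GS algorithm of Tang, Liu, Jian and Li (Numer Algor 65:1–22, 2014) combines sequential quadratic programming (SQP) with gradient sampling (GS) for nonconvex, nonsmooth constrained problems. Their main theorem states that, almost surely, all cluster points of the iterates are stationary for the improvement function. We give a short proof that uses only the primal subproblem. Helly's theorem yields a locally uniform probability of drawing a good sample, and a counting argument and a monotone potential do the rest. As in the original paper, the matrices are bounded and uniformly positive definite, and the functions are locally Lipschitz and continuously differentiable on open dense sets whose gradients generate the Clarke subdifferentials. The last property is implicit in that paper and holds when the sets have full measure. An example shows that it cannot be omitted.

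**Keywords** Gradient sampling · Sequential quadratic programming · Feasible algorithm · Global convergence · Helly's theorem

**Mathematics Subject Classifications (2020)** 90C30 · 49J52 · 65K05

## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\ \ i\in I=\{1,\dots,m\},\tag{1}
$$

whose data are locally Lipschitz but need not be convex or smooth. We write $\mathcal F$ for its feasible set.

The *gradient sampling* (GS) method of Burke, Lewis and Overton [2] treats the unconstrained case. It builds a search direction from gradients at random points near the current iterate. Kiwiel [3] strengthened its convergence theory, and Curtis and Overton [4] brought in constraints through a penalty *sequential quadratic programming* (SQP) method. Tang, Liu, Jian and Li [1] replaced the penalty by the *improvement function*

$$
\psi_x(y)=\max\{f(y)-f(x),\ c_1(y),\dots,c_m(y)\}
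$$

and obtained a method with feasible iterates. Their main result [1, Theorem 1] is the almost sure stationarity of all its cluster points.

The convergence proofs known to us for this family of methods follow Kiwiel's scheme; see [1, 4–7]. One supposes that the sampling radius stalls, deduces that the iterates converge, and constructs a set of good samples near the limit. Two cases follow, according to whether the limit is approximately stationary. A second case distinction then produces a subsequence with vanishing directions, and a semicontinuity argument passes to the limit. In [1] this also involves the multipliers of the subproblem and a limit of the matrices, and the lemma on good samples is obtained by reference to [4]. Boskos, Cortés and Martínez [7] observed that, because the limit point is random, the scheme needs a countable covering argument as well.

We prove the theorem of [1] in three steps.

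1. On a fixed small ball, the sampled model is nearly exact at the computed direction with probability bounded below, whatever the iterate and the matrix (Lemma 3).
2. Each such iteration ends the use of the current radius or lowers $f$ by a fixed amount. So the expected number of visits to a smaller concentric ball at that radius is finite (Lemma 4).
3. A nonstationary cluster point would trap the iterates in a region where the radius is never reduced (Theorem 1).

Neither case distinction is needed, and we use no multipliers, duality, limiting matrices or semicontinuity of $\epsilon$-subdifferentials. The outside tools are Helly's theorem and Lebourg's mean value theorem. No result of [1] or [4] is used, and the boundedness hypothesis [1, Assumption 2(i)] is dropped.

Several ingredients are borrowed. Reducing a convex problem to a few of its constraints by Helly's theorem is classical [8, 9], and it is used for sampled programs in [10]. Here it takes the place of Carathéodory's theorem in [2, 3]. The last estimate in Lemma 3 is a primal counterpart of [3, Lemma 3.1], and the use of the mean value theorem to bound the stepsize comes from [2, 3]. Our rational balls serve the same purpose as the countable cover in [7]. Trapping iterates by bounding step lengths by decreases of $f$ is a familiar device for descent methods; see, e.g., [11].

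One hypothesis needs care. In [1], the Clarke subdifferential is identified with the set generated by gradients on an open dense set. Burke et al. [5] showed that this identification, which is valid for sets of full measure, can fail in general. We therefore state it explicitly in Assumption 1.

Section 2 collects the tools, Section 3 states the algorithm, and Section 4 proves the theorem. Section 5 shows that the theorem is false without the identification just mentioned, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B_\epsilon(x)$ is the closed ball of radius $\epsilon$ about $x$, "co" is the convex hull, and "vol" is Lebesgue measure.

## 2 Preliminaries

To treat the objective and the constraints together, put $I_0=\{0\}\cup I$ and

$$
f_0=f,\quad r_0=0,\qquad f_i=r_i=c_i\quad(i\in I).
$$

Then every $r_i$ is nonpositive on $\mathcal F$, and

$$
\psi_x(y)=\max_{i\in I_0}\{r_i(x)+f_i(y)-f_i(x)\}.\tag{2}
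$$

**Assumption 1** *Each $f_i$, $i\in I_0$, is locally Lipschitz on $\mathbb R^n$ and continuously differentiable on an open dense set $\mathcal D_i$, and its Clarke subdifferential at every $x$ is*

$$
\bar\partial f_i(x)=\operatorname{co}\Big\{\lim_j\nabla f_i(y^j):\ y^j\to x,\ y^j\in\mathcal D_i\Big\}.\tag{3}
$$

This is Assumption 1 of [1] together with formula (4) of that paper. Formula (3) is automatic when $\mathcal D_i$ has full measure [12, Theorem 2.5.1]. We write $\mathcal D=\bigcap_{i\in I_0}\mathcal D_i$, which is dense.

We use two classical results.

*Lebourg's mean value theorem* [12, Theorem 2.3.7]. If $h$ is locally Lipschitz on $\mathbb R^n$ and $x,y\in\mathbb R^n$, then $h(y)-h(x)=g^T(y-x)$ for some $u\in[x,y]$ and $g\in\bar\partial h(u)$.

*Helly's theorem* (see, e.g., [8]). If a family of compact convex subsets of $\mathbb R^n$ has no common point, then some subfamily with at most $n+1$ members has no common point.

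## 3 The feasible SQP-GS algorithm

Let $x^k\in\mathcal F\cap\mathcal D$ be the current iterate, $\epsilon^k$ the sampling radius, and $H^k$ a symmetric positive definite matrix. For each $i\in I_0$, the set $\mathcal B_i^k$ consists of $x^k$ and $p$ points drawn uniformly from $\mathbb B_{\epsilon^k}(x^k)\cap\mathcal D_i$. Given the past, which includes $x^k$, $\epsilon^k$ and $H^k$, all $p(m+1)$ draws are independent. Define

$$
\ell_k(d)=\max_{i\in I_0}\ \max_{y\in\mathcal B_i^k}\{r_i(x^k)+\nabla f_i(y)^Td\},\qquad q_k(d)=\ell_k(d)+\tfrac12d^TH^kd.
$$

The quadratic subproblem [1, (9)] minimizes $z+\frac12d^TH^kd$ subject to $\ell_k(d)\le z$. Its solution is

$$
d^k=\operatorname*{argmin}_d q_k(d),\qquad z^k=\ell_k(d^k)\le q_k(d^k)\le q_k(0)=0.\tag{4}
$$

Write $\psi_k=\psi_{x^k}$, so that $\psi_k(x^k)=0$. In this notation the method of [1] is the following.

**Algorithm 1**

**Step 0.** Fix $\epsilon^0,\nu>0$, $\epsilon_{\rm opt}\ge0$, $\alpha,\beta,\gamma\in(0,1)$, an integer $p\ge n+1$, a point $x^0\in\mathcal F\cap\mathcal D$ and a symmetric positive definite $H^0$. Let $k=0$.

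**Step 1.** Draw the sets $\mathcal B_i^k$, $i\in I_0$.

**Step 2.** Compute $(d^k,z^k)$ from (4).

**Step 3.** Stop if $z^k=0$ and $\epsilon^k\le\epsilon_{\rm opt}$.

**Step 4.** If $-z^k\le\nu(\epsilon^k)^2$, let $\epsilon^{k+1}=\gamma\epsilon^k$, $\lambda^k=0$, $x^{k+1}=x^k$, and skip Step 5. Otherwise let $\epsilon^{k+1}=\epsilon^k$.

**Step 5.** Let $\lambda^k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

$$
\psi_k(x^k+\lambda d^k)<\alpha\lambda z^k.\tag{5}
$$

Take $x^{k+1}=x^k+\lambda^kd^k$ if this point lies in $\mathcal D$. If it does not, take any $x^{k+1}\in\mathcal D$ with

$$
\psi_k(x^{k+1})\le\alpha\lambda^kz^k,\qquad\|x^k+\lambda^kd^k-x^{k+1}\|\le\min\{\lambda^k,\epsilon^k\}\|d^k\|.\tag{6}
$$

**Step 6.** Choose a symmetric positive definite $H^{k+1}$, increase $k$ by one, and return to Step 1.

*Remark 1* The requirement $x^0\in\mathcal D$ is tacit in [1], where the first subproblem uses the gradients at $x^0$.

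**Lemma 1** *Under Assumption 1, Algorithm 1 is well defined, its iterates lie in $\mathcal F\cap\mathcal D$, and*

$$
f(x^k)-f(x^{k+1})\ge-\alpha\lambda^kz^k\ge0,\qquad\|x^{k+1}-x^k\|\le2\lambda^k\|d^k\|.\tag{7}
$$

*Proof* Let $x^k\in\mathcal F\cap\mathcal D$. If Step 5 is reached, then $z^k<0$. Since $x^k\in\mathcal B_i^k$ and $r_i(x^k)\le\lambda r_i(x^k)$ for $\lambda\le1$, formula (2) gives $\psi_k(x^k+\lambda d^k)\le\lambda z^k+o(\lambda)$. So (5) holds for small $\lambda>0$. As (5) is strict and $\mathcal D$ is dense, (6) can be met. Thus (6) holds in every completed iteration, trivially so if Step 5 is skipped. It implies both $x^{k+1}\in\mathcal F$ and (7). □

## 4 Global convergence

In this section Assumption 1 is in force, together with the following condition, which is [1, Assumption 2(ii)].

**Assumption 2** *There are constants $0<a\le b$ with $a\|d\|^2\le d^TH^kd\le b\|d\|^2$ for all $k$ and $d$.*

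By (4), $0\ge q_k(d^k)\ge\nabla f(x^k)^Td^k+\frac a2\|d^k\|^2$. Hence

$$
\|d^k\|\le2\|\nabla f(x^k)\|/a.\tag{8}
$$

For $x\in\mathcal F$ and a ball $U$, the model that uses all gradients on $U$ is

$$
\ell(d;x,U)=\max_{i\in I_0}\ \sup_{y\in U\cap\mathcal D_i}\{r_i(x)+\nabla f_i(y)^Td\}.
$$

It is finite and convex in $d$, and it vanishes at $d=0$.

**Definition 1** ([1, Definition 1]) *Let $H'$ be symmetric positive definite. A point $x'\in\mathcal F$ is stationary for $\psi_{x'}$ if, for every $\epsilon>0$, the vector $d=0$ minimizes $\ell(d;x',\mathbb B_\epsilon(x'))+\frac12d^TH'd$.*

The choice of $H'$ will play no role. We first note that the full model bounds the improvement function from above.

**Lemma 2** *Let $U$ be an open ball, $x\in\mathcal F\cap U$, $t\in(0,1]$ and $x+td\in U$. Then $\psi_x(x+td)\le t\,\ell(d;x,U)$.*

*Proof* Lebourg's theorem and (3) give $f_i(x+td)-f_i(x)\le t\sup_{y\in U\cap\mathcal D_i}\nabla f_i(y)^Td$. Add $r_i(x)\le t\,r_i(x)$ and use (2). □

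The next lemma is the core of the proof.

**Lemma 3** *Let $\epsilon,\eta>0$, and let $U$ be an open ball of radius $\epsilon/2$. There is a constant $\sigma>0$ such that, whenever $x^k\in U$ and $\epsilon^k=\epsilon$, the inequality*

$$
\ell(d^k;x^k,U)\le z^k+\eta\tag{9}
$$

*holds with probability at least $\sigma$, conditionally on the past.*

*Proof* Let $L>0$ bound $\|\nabla f_i\|$ on $U\cap\mathcal D_i$ for all $i$. By (8), $\|d^k\|\le R:=2L/a$ when $x^k\in U$. Choose $\tau>0$ with $2\tau+4L\sqrt{\tau/a}\le\eta$.

Cover $\mathbb B_L(0)$ by finitely many open balls of diameter $\tau/R$. Call their nonempty preimages under $\nabla f_i:U\cap\mathcal D_i\to\mathbb R^n$ the *$i$-cells*. The $i$-cells cover $U\cap\mathcal D_i$. All cells are open and there are finitely many, so each has volume at least $\theta\operatorname{vol}\mathbb B_\epsilon(0)$ for some $\theta>0$. Put $\sigma=\theta^{p(m+1)}$.

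Now condition on a past with $x^k\in U$ and $\epsilon^k=\epsilon$. Let $d^*$ minimize $q(d)=\ell(d;x^k,U)+\frac12d^TH^kd$. The compact convex sets

$$
C_{i,y}=\big\{d:\ r_i(x^k)+\nabla f_i(y)^Td+\tfrac12d^TH^kd\le q(d^*)-\tau\big\},\qquad i\in I_0,\ y\in U\cap\mathcal D_i,
$$

have no common point, since such a point would satisfy $q(d)\le q(d^*)-\tau$. By Helly's theorem we can select at most $n+1$ of them with no common point.

As $p\ge n+1$, we can assign to each selected pair $(i,y)$ its own draw for $f_i$, and prescribe for that draw an $i$-cell containing $y$. For every remaining draw for each $f_i$, prescribe any $i$-cell. Because $U\subset\mathbb B_\epsilon(x^k)$, all draws land in their prescribed cells with probability at least $\sigma$. We show that (9) then holds.

The point $d^k$ lies outside some selected $C_{i,y}$, and the gradient at the assigned draw is within $\tau/R$ of $\nabla f_i(y)$. Hence $q_k(d^k)\ge q(d^*)-2\tau$. Since $x^k$ and all the draws lie in $U$, the error

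$$
e=q-q_k=\ell(\,\cdot\,;x^k,U)-\ell_k
$$

is nonnegative and $2L$-Lipschitz. The function $q_k$ is $a$-strongly convex with minimizer $d^k$, so

$$
e(d^*)+\tfrac a2\|d^*-d^k\|^2\le e(d^*)+q_k(d^*)-q_k(d^k)=q(d^*)-q_k(d^k)\le2\tau.
$$

Therefore $e(d^k)\le e(d^*)+2L\|d^k-d^*\|\le2\tau+4L\sqrt{\tau/a}\le\eta$, which is (9). □

We now count the iterations at which (9) holds.

**Lemma 4** *With probability one, if $\{x^k\}$ is infinite and has a cluster point, then $\epsilon^k\to0$.*

*Proof* Fix $w\in\mathbb Q^n$ and $\epsilon\in\{\epsilon^0,\gamma\epsilon^0,\gamma^2\epsilon^0,\dots\}$. Let $U$ be the open ball of radius $\epsilon/2$ about $w$, let $\eta=(1-\alpha)\nu\epsilon^2$, and take $\sigma$ from Lemma 3. Call an executed iteration $k$ a *visit* if $\|x^k-w\|<\epsilon/4$ and $\epsilon^k=\epsilon$. Call a visit *good* if (9) holds. By (8), there is a constant $t\in\{1,\beta,\beta^2,\dots\}$ such that $x^k+td^k\in U$ at every visit.

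If a good visit reaches Step 5, then $-z^k>\nu\epsilon^2$, and Lemma 2 gives

$$
\psi_k(x^k+td^k)\le t(z^k+\eta)<\alpha tz^k.
$$

So $\lambda^k\ge t$, and by (7) the objective falls by at least $\alpha t\nu\epsilon^2$. A visit that does not reach Step 5 is the last visit, because the algorithm stops or the radius shrinks. Since $f$ is bounded on $U$ and $f(x^k)$ never increases, the number of good visits is at most a deterministic constant $N$. Whether $k$ is a visit depends only on the past, so Lemma 3 yields

$$
\sigma\sum_k\mathbb P(k\text{ is a visit})\le\sum_k\mathbb P(k\text{ is a good visit})\le N.
$$

Thus, almost surely, each of the countably many pairs $(w,\epsilon)$ has finitely many visits. But if $\epsilon^k\not\to0$, then $\epsilon^k$ is eventually equal to some $\epsilon$, and any rational $w$ at distance less than $\epsilon/4$ from a cluster point has infinitely many visits. □

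The rest of the argument is deterministic.

**Theorem 1** *Let Assumptions 1 and 2 hold. With probability one, if Algorithm 1 generates an infinite sequence $\{x^k\}$, then every cluster point $x'$ of this sequence is feasible and stationary for $\psi_{x'}$.*

*Proof* Consider an infinite run for which the conclusion of Lemma 4 holds, and let $x'$ be any cluster point. Then $\epsilon^k\to0$. By Lemma 1, $x'\in\mathcal F$ and $f(x^k)\downarrow f(x')$.

Suppose that $x'$ is not stationary. Then $\ell(d;x',\mathbb B_\epsilon(x'))<0$ for some $\epsilon>0$ and some $d$. This model is convex and vanishes at $0$, so after scaling $d$ down we have

$$
\ell(d;x',\mathbb B_\epsilon(x'))+\tfrac b2\|d\|^2=-2\delta\quad\text{for some }\delta>0.
$$

Choose $\rho\in(0,\epsilon/2]$ such that $r_i\le r_i(x')+\delta$ on $\mathbb B_\rho(x')$ for all $i$. By (8), there is $R>0$ with $\|d^k\|\le R$ whenever $x^k\in\mathbb B_\rho(x')$. Choose $k_0$ such that $\epsilon^k\le\epsilon/2$ and $\nu(\epsilon^k)^2<\delta$ for $k\ge k_0$.

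Let $k\ge k_0$ and $x^k\in\mathbb B_\rho(x')$. Every $\mathcal B_i^k$ lies in $\mathbb B_\epsilon(x')$, so

$$
z^k\le q_k(d^k)\le q_k(d)\le-\delta.
$$

Hence Step 5 is executed. With $\kappa=2R/(\alpha\delta)$, Step 4 and (7) give

$$
\epsilon^{k+1}=\epsilon^k,\qquad\|x^{k+1}-x^k\|\le2\lambda^kR\le\kappa\big(f(x^k)-f(x^{k+1})\big).\tag{10}
$$

Now define, for all $k$,

$$
V_k=\|x^k-x'\|+\kappa\big(f(x^k)-f(x')\big)\ \ge\ \|x^k-x'\|.
$$

If $k\ge k_0$ and $V_k\le\rho$, then (10) applies and gives $V_{k+1}\le V_k$. Since $x'$ is a cluster point, $V_k\le\rho$ for some $k\ge k_0$. By induction, (10) holds from that index on. So $\epsilon^k$ is eventually a positive constant, which contradicts $\epsilon^k\to0$. □

*Remark 2* Theorem 1 also holds for arbitrary locally Lipschitz $f_i$, under Assumption 2, if $\mathcal D_i$ is taken to be the set of all points where $f_i$ is differentiable. These sets have full measure, so (3) holds and $\mathcal D$ is dense. The only change is in Lemma 3, where a cell is now a Borel set and may have volume zero.

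Discard such cells, and let $Y_i$ be the union of the remaining $i$-cells, so that $U\setminus Y_i$ is a null set. We have $\nabla f_i(y)\in\bar\partial f_i(y)$ on $\mathcal D_i$, and (3) remains true when a null set is removed from $\mathcal D_i$ [12, Proposition 2.2.2 and Theorem 2.5.1]. So the supremum over $U\cap\mathcal D_i$ in $\ell(d;x^k,U)$ equals the supremum over $Y_i$. Apply Helly's theorem to the sets $C_{i,y}$ with $y\in Y_i$ and continue as before. For an unconstrained GS method, continuous differentiability was earlier relaxed to a lower-$C^2$ condition in [7].

*Remark 3* The stepsize bound in [1, (28)–(31)] rests on an estimate $\psi_k(x^k+\lambda d^k)\le\lambda z^k+\bar M\lambda^2$ with $\bar M$ independent of $k$. Lipschitz continuity does not supply such a constant. Take $f(x)=|x|$, $c_1\equiv-2$, $H^k=1$, a small $x^k=s>0$, and positive sample points. Then $d^k=z^k=-1$, and $\lambda=2s$ forces $\bar M\ge1/(2s)$. Lemmas 2 and 3 avoid this estimate.

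## 5 An example

We show that Theorem 1 fails if (3) is deleted from Assumption 1. The construction is in the spirit of the example in [5, Appendix A].

Let $n=m=1$, and let $E\subset[0,1]$ be closed and nowhere dense with $\operatorname{vol}E=1/2$. Put

$$
f(x)=x-4\operatorname{vol}\big(E\cap(-\infty,x]\big),\qquad c_1(x)=-x.
$$

The function $f$ is Lipschitz, and $f'=1$ on the open dense set $\mathcal D_0=\mathbb R\setminus E$. Take $\mathcal D_1=\mathbb R$, $x^0=3/2$ and $H^k=H'=1$.

The proof of Lemma 1 does not use (3). So the iterates exist and satisfy $x^k\ge0$ and $f(x^k)\le f(x^0)=-1/2$. Since $f(x)\ge\max\{-3x,\ x-2\}$ for $x\ge0$, they stay in $[1/6,3/2]$.

At any $x$ in this interval, the sampled and full models all equal $\max\{d,-x-d\}$. At $d=-x/2$,

$$
\max\{d,-x-d\}+\tfrac12d^2=-\tfrac x2+\tfrac{x^2}8<0.
$$

Hence $z^k<0$ for all $k$, and no point of the interval is stationary in the sense of Definition 1. Every run is therefore infinite and has cluster points, none of them stationary. The iterates and sample points are bounded, so [1, Assumption 2] holds in full. Thus the theorem of [1] also depends on (3).

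## 6 Conclusions

Under Assumptions 1 and 2, we have given a short proof that the cluster points of the feasible SQP-GS algorithm are almost surely stationary. The simplification comes from comparing the sampled model with the full model on a ball fixed in advance, at the current iterate and with the current matrix. The probability of a good sample is then uniform, and no analysis of the samples at a random limit point is needed. The constant $\sigma$ depends on the volumes of the cells, so the argument gives no complexity bound in terms of the Lipschitz constants and the dimension alone.
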